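# PROGRESS-GUIDED PARTICIPATION CAN BE EXPONENTIALLY FASTER THAN EVERY SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of clients in a round of federated learning (FL) can follow a schedule or react to the loss. The ISP controller of Anonymous (2027) reacts: it selects the smallest count with a negative estimated loss change and reuses it for $\Delta$ rounds. We prove that this rule can do what no schedule can. On an explicit smooth double-well loss in dimension $d+1$, with isotropic Gaussian client heterogeneity, unmodified ISP removes all but a $1/d$ fraction of the optimality gap using $O(d\log d)$ uploads. Every schedule of counts and stepsizes up to $2/L$ makes essentially no progress for $\exp(d^{\Omega(1)})$ rounds, even if it is random, non-monotone, and designed for this loss. The reuse window has a sharp threshold $\Delta_*=\Theta(\log d)$. ISP succeeds up to an arbitrarily small fraction below it. A constant above it, every count controller fails, even one that knows the loss and observes the whole model.

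## 1 INTRODUCTION

Participation in FL determines both the cost of a round and the noise in its update. The count is usually fixed or varied along a prescribed curve (de Souza et al., 2024; Li et al., 2024). Anonymous (2027) argue that it should respond to measured progress, and propose *Intelligent Selection of Participants* (ISP). Their theory controls the error of the count search but, as they note, does not show an advantage over a tuned fixed count.

This leaves their central premise untested. Feedback might merely be a convenient way to discover a good schedule, in which case enough tuning would replace it.

We show that tuning cannot replace it. The reason is that ISP accepts the *first* negative response, however small. It therefore injects nearly as much energy through sampling noise as the gradient step removes, and passes slowly through the loss levels it meets. Some levels are unstable under every prescribed noise sequence. If the way out of a bad basin lies at such a level, only feedback can stay there long enough to take it.

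**MAIN CONTRIBUTIONS.**

- **Separation from all schedules.** ISP, with its finite auxiliary pool, finite Monte Carlo depth, and count reuse, needs $O(d\log d)$ uploads on a loss where every schedule needs $\exp(d^{\Omega(1)})$ rounds (Theorems 4.1 and 4.2).
- **A sharp threshold for reuse.** The lower bound covers every controller that adapts too rarely. On these losses, ISP tolerates essentially the longest window that any controller can.
- **Limits of feedback.** On any convex loss, and on any smooth loss over short horizons, a schedule can imitate noisy scalar feedback in high dimension (Proposition 4.3).

## 2 RELATED WORK

**Count and batch-size control.** Adaptive sample sizes are usually chosen to secure sufficient decrease (Byrd et al., 2012). Two recent studies give minimax settings in which preselected plans match adaptive batching (arXiv:2612.34814; arXiv:2612.50733). We compare the two on a single loss that is known to the schedule's designer.

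**Annealing.** Increasing the batch size acts as cooling (Smith et al., 2018), and classical annealing theory concerns prescribed cooling (Hajek, 1988). The closest separation we know is that of Ozgul et al. (2026), who show that a decaying stepsize can be exponentially faster than a constant one. Both of those methods are schedules. Balsubramani (2026) reports an experiment in which a feedback controller finds a deep basin missed by constant-temperature baselines.

**Constant-energy dynamics and control.** Our construction draws on three older ideas.

- Microcanonical simulation and annealing control energy rather than temperature (Creutz, 1983; Barnard, 1989).
- States with negative heat capacity are unstable at fixed temperature (Thirring, 1970). Changing the ensemble can help at first-order transitions (Berg & Neuhaus, 1992; Bhatnagar & Randall, 2004).
- Stabilization requires information at a rate set by the instability (Nair & Evans, 2004).

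The proofs below do not use results from these works.

## 3 METHOD

### 3.1 Problem Setup

We use the large-population limit of the model of Anonymous (2027). A client has loss $f(x)+\langle\zeta,x\rangle$ on $\mathbb R^{d+1}$, where $\zeta\sim\mathcal N(0,\frac nd I)$. Every training cohort and auxiliary pool consists of fresh independent clients. A round with $m_t$ participants is

$$x^{t+1}=x^t-\gamma_t\big(\nabla f(x^t)+\bar\zeta_t\big),\qquad \bar\zeta_t\sim\mathcal N\Big(0,\frac{n}{d\,m_t}I\Big).\tag{1}$$

If $f$ is $L$-smooth, so is every client loss. The gradient variance is $\sigma_c^2=n(d+1)/d$ at every model. Equation (1) is also minibatch SGD with additive Gaussian noise.

ISP has a cap $M$, an expansion ratio $p>0$, a depth $N\ge1$, and a window $\Delta$. At rounds divisible by $\Delta$, it proceeds as follows.

1. Collect gradients from a pool of $b=\min\{M,\lceil(1+p)m_{\rm old}\rceil\}$ clients.
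2. For $m=1,\dots,b-1$, draw $N$ independent uniform $m$-subsets of the pool, called *probes*. Let $\widehat\Phi(m)$ be the average exact change in $f$ caused by their updates.
3. Return the first $m$ with $\widehat\Phi(m)<0$, or $b$ if there is none. Use this count for $\Delta$ rounds.

Upload counts include the pools.

**Definition 3.1 (Competitors).** A *schedule* is a possibly random sequence $(\gamma_t,m_t)\in(0,2/L]\times\{1,2,\dots\}$ that is independent of the client draws. A *$\Delta$-periodic controller* uses $\gamma_t=1/L$. At each round divisible by $\Delta$, it observes the entire history and chooses the next $\Delta$ counts, which need not be equal. Both may depend arbitrarily on $f$ and $x^0$, and neither is subject to the cap.

### 3.2 Our construction

Three research questions lead to the loss.

**RQ 1 (Selected response).** *How much progress does the first negative count make?*

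Let $\Phi(m)$ be the expected one-step loss change with $m$ independent clients and stepsize $\gamma$.

**Proposition 3.2 (Near-conservation of the loss).** *Let $f$ be $L$-smooth, with unbiased client gradients of variance at most $\sigma_c^2$. If $m\ge2$ is the smallest count with $\Phi(m)<0$, then*

$$\Phi(m)\ge-\frac{L\gamma^2\sigma_c^2}{2m(m-1)}.$$

Sampling noise typically contributes order $1/m$ to the response. The rule cancels this contribution against the gradient's decrease, leaving only order $1/m^2$.

**RQ 2 (Unstable levels).** *Which loss levels cannot be maintained by a schedule?*

Write $x=(y,z)\in\mathbb R^d\times\mathbb R$ and $u=\|y\|^2$. For a radial loss with gradient $a(u)y$, a unit step gives

$$u^+\approx G(u)+n/m,\qquad G(u)=(1-a(u))^2u,$$

with fluctuations of order $d^{-1/2}$. The count shifts this map without changing its slope, so fluctuations grow wherever $G'>1$.

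Set $a(u)=1-\sqrt{1.01-0.03/u}$ on $J=[1,2]$, and extend $a$ continuously by constants. Let $\psi(u)=\frac12\int_0^u a$. Then

$$G(u)=1.01u-0.03\ \text{ on }J,\qquad G(u)=0.995u\ \text{ for }u\ge2.\tag{2}$$

With $\Lambda=1.01$, a fluctuation in $J$ grows to constant size in about

$$\Delta_*=\frac{\log d}{2\log\Lambda}\quad\text{rounds.}$$

**RQ 3 (Useful levels).** *How can remaining at such a level decide the outcome of training?*

Fix $\eta\in(0,1)$ and put

$$K=d^{\eta/10},\qquad n=\frac{\sqrt d}{K^3},\qquad Z^2=\frac1{K\sqrt d},\qquad R=\frac dZ,\qquad w=\frac zZ.$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[1.3,1.7]$ and equals $1$ outside $(1.2,1.8)$. Define $s$ and $v$ by $s(0)=v(0)=0$ and

$$s'(w)=\tfrac12\max\{0,\min\{w,1-w\}\},\qquad 
v'(w)=-\frac1K+\begin{cases}w/2,&w\le0,\\0,&0\le w\le1,\\1-w,&1\le w\le1+R,\\w-1-2R,&w\ge1+R.\end{cases}$$

The loss is

$$f(y,z)=\psi(u)+Z^2\big[\chi(u)s(w)+v(w)\big].\tag{3}$$

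A weak slope carries $w$ toward a deep well in about $K$ rounds. The barrier $s$ opposes this motion except when $u$ is near the middle of $J$.

**Lemma 3.3 (Landscape).** *For large $d$, the loss (3) is coercive and $1$-smooth. It has exactly three critical points: a spurious local minimum, a strict saddle, and the global minimum.*

## 4 THEORETICAL ANALYSIS

Fix $\eta\in(0,1)$, $p>0$, $N\ge1$, and $U\ge2$. Throughout, $d$ is sufficiently large in terms of these parameters, and implicit constants may depend on them. We use (3) with $L=1$ and start from any $x^0=(y^0,0)$ with $3/2\le\|y^0\|^2\le U$. Define

$$\operatorname{err}(x)=\frac{f(x)-\min f}{f(x^0)-\min f}.$$

**What ISP achieves.** The controller is told nothing about the useful level and need not start there.

**Theorem 4.1 (ISP reaches the global basin).** *Run ISP with stepsize $1$, cap and initial count $d$, and any window $1\le\Delta\le(1-\eta)\Delta_*$. With probability at least $1-1/d$, it reaches $\operatorname{err}\le1/d$ within $O(\sqrt d\log d)$ rounds and $O(d\log d)$ uploads.*

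This includes the source paper's default values $p=4$, $N=10$, and $\Delta=20$. Appendix B shows that ISP lowers $u$ steadily, yet slowly enough for $w$ to cross.

**What schedules and infrequent feedback cannot achieve.**

**Theorem 4.2 (Lower bound).** *Let $T=\exp(d^{\eta/11})$. There is an absolute constant $C_*$ such that every schedule, and every $\Delta$-periodic controller with $\Delta\ge\Delta_*+C_*$, satisfies*

$$\mathbb P\Big(\min_{t\le T}\operatorname{err}(x^t)\le1-\frac1d\Big)\le\frac1T.$$

The bound concerns the best iterate and allows unlimited uploads. It covers fixed counts, warm-up, decay, and cyclic schedules. It also covers recording the counts of a successful ISP run and replaying them with fresh clients. Since $\eta$ is arbitrary, the two theorems identify the leading constant of the reuse threshold for this family. The proof is in Appendix C.

**When feedback can be replaced.** The next result holds for arbitrary losses, provided that the measurements are noisy.

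**Proposition 4.3 (Imitating scalar feedback).** *Let $f$ be $L$-smooth with $f+\frac\kappa2\|\cdot\|^2$ convex, where $\kappa\ge0$. Fix $x^0$ and $\gamma\le2/L$. Suppose that, during $T$ rounds of (1), a count controller observes training only through $k$ adaptively chosen $1$-Lipschitz functions of the current model, each with independent $\mathcal N(0,\nu^2)$ error. Then some random schedule produces a trajectory whose law is within total variation distance*

$$\frac{\gamma\sigma_c}{2\nu}\sqrt{\frac{kT}{d}}\,(1+\gamma\kappa)^T$$

*of the controller's.*

Fix $\gamma\sigma_c/\nu$ and allow one measurement per round. On convex losses, feedback can then be replaced for $o(\sqrt d)$ rounds. On all smooth losses, it can be replaced for a small multiple of $\log d$ rounds. The proof is in Appendix D.

## 5 CONCLUSION

Progress-guided participation can be exponentially more efficient than the best schedule for the same loss. Its lack of a descent margin lets it remain at levels that no schedule can maintain, and the instability of those levels determines how often it must adapt.

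The separation is asymptotic and concerns which basin is reached on a constructed loss with a Gaussian population. It does not cover momentum or stepsizes above $2/L$. Whether trained networks have useful unstable levels remains open.

# APPENDIX

## A THE LANDSCAPE AND ITS DYNAMICS

**Proof of Proposition 3.2.** Delete a uniformly chosen member of an $m$-client cohort. Given the cohort, the resulting change in its mean gradient is centered. Its second moment is at most $\sigma_c^2\big(\frac1{m-1}-\frac1m\big)$. Smoothness gives

$$0\le\Phi(m-1)\le\Phi(m)+\frac{L\gamma^2\sigma_c^2}{2m(m-1)}.\qquad\square$$

**Proof of Lemma 3.3.** We have $0.0025\le a\le0.0101$ and $0\le s\le1/8$. On $J$, $|a'(u)|\le0.0152/u^2$. The gradient is

$$\nabla_yf=\alpha y,\qquad\partial_zf=Z[\chi s'+v'],\qquad \alpha=a+2Z^2\chi's\in[0.002,0.0102].$$

It is locally Lipschitz, and almost everywhere the $yy$ block of the Hessian has norm at most $0.05$. For $w\in[0,1]$, the $zz$ entry has magnitude at most $1/2$ and the mixed block is $O(Z)$. Elsewhere, the mixed block vanishes and the $zz$ entry has magnitude at most $1$. Hence $f$ is $1$-smooth. It grows quadratically at infinity.

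A critical point has $y=0$ and $s'+v'=0$. The solutions are $w=2/K$, $w=1-2/K$, and $w_*=1+2R+1/K$, with curvatures $1/2$, $-1/2$, and $1$. Since $v(w_*)\le-R^2$, the last is the global minimum. $\square$

We have $\min f=Z^2(v(w_*)+1/8)\le1-d^2$ and $0\le f(x^0)\le U$. Also, $f\ge-1$ when $w\le1$. Therefore

$$w\le1\ \Rightarrow\ \operatorname{err}>1-\tfrac1d,\qquad\quad |w-w_*|\le1,\ u=O(n)\ \Rightarrow\ \operatorname{err}\le\tfrac1d.\tag{4}$$

**Reduced dynamics.** Put $h_t=\gamma_t^2n/m_t$, $\sigma_t=\sqrt{h_t/d}$, and $B_t=(1-\gamma_t\alpha_t)\sqrt{u_t}$. Split the noise in $y$ into components along and orthogonal to $y^t$. Since $n/(dZ^2)=K^{-2}$,

$$u_{t+1}=(B_t+\sigma_t\xi_t)^2+\sigma_t^2Q_t,\tag{5}$$

$$w_{t+1}=w_t-\gamma_t[\chi(u_t)s'(w_t)+v'(w_t)]+\frac{\gamma_t}{K\sqrt{m_t}}\xi'_t.\tag{6}$$

Here $\xi_t,\xi_t'\sim\mathcal N(0,1)$, and $Q_t$ is chi-squared with $d-1$ degrees of freedom. These variables are independent of each other and of the past.

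Let $c(u)=u-G(u)$. It is Lipschitz and at least $0.01$ for $u\ge1$. Then $B_t^2=G_{\gamma_t}(u_t)+O(\gamma_tZ^2)$, where

$$G_\gamma(u)=(1-\gamma a)^2u=u-\gamma c(u)+\gamma(\gamma-1)a^2u.$$

On $J$, $c'=-0.01$ and $|(a^2u)'|<0.001$. Thus, for $0<\gamma\le2$,

$$1+0.009\gamma\le G_\gamma'\le1+0.011\gamma\quad\text{and}\quad G_1'=\Lambda\qquad\text{on }J.\tag{7}$$

## B ANALYSIS OF ISP

Here $\gamma_t=1$. Set $\delta=d^{-1/2}\log d$, so that $Z^2\ll d^{-1/2}\ll\delta\ll1/n$. The assumption on $\Delta$ gives

$$\sum_{j<\Delta}\Lambda^j\le100\sqrt d/K^5.\tag{8}$$

At each adaptation, generate the probes for all counts in advance. Each probe obeys (5) and (6) with its own variables $(\xi,\xi',Q)$, although different probes are dependent. Call a probe or training cohort *typical* if

$$|\xi|,|\xi'|\le\log d,\qquad |Q-d|\le\sqrt d\log d.$$

Each is atypical with conditional probability $e^{-\Omega(\log^2d)}$. There are $O(d^2)$ of them in the first $d$ rounds, so all are typical with probability $1-o(1/d)$.

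### B.1 The selected count

Suppose $1\le u\le U+2$ and $-1\le w\le2$. Define the margin $\mu_m=c(u)-n/m$. A typical update with $m$ clients satisfies

$$u^+-u=-\mu_m+O\big(\delta(1+n/m)\big),\qquad -1\le w^+\le4,\tag{9}$$

and changes the loss by $\psi(u^+)-\psi(u)+O(Z^2)$.

The derivative $\psi'$ is bounded below by a positive constant, and $n/m=O(1+|\mu_m|)$. Hence there is a constant $C_1$ such that every typical probe increases the loss when $\mu_m<-C_1\delta$ and decreases it when $\mu_m>C_1\delta$. Define

$$m_*=\Big\lceil\frac n{c(u)+C_1\delta}\Big\rceil=\Theta(n).$$

This is the smallest count with $\mu_m\ge-C_1\delta$. Consecutive margins near $m_*$ differ by $\Theta(1/n)$. Therefore $|\mu_{m_*}|=O(1/n)$, and $\mu_{m_*+1}$ is positive and of order $1/n$.

Call an adaptation *regular* if $1.3\le u\le U+1$, $-1\le w\le2$, and the pool size exceeds $m_*+1$.

**Lemma B.1 (Slow motion).** *Suppose an adaptation is regular, and its probes and training cohorts are typical. Then ISP returns $m_*$ or $m_*+1$. Until the block ends or $w$ exceeds $2$, the value of $u$ changes by $O(K^{-2})$ and $w\ge-1$. If the block ends first, the pool-size condition holds again.*

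*Proof.* Counts below $m_*$ are rejected, and $m_*+1$ is accepted if reached. Index the block from $0$, and let $\mu$ be the selected margin. By (9),

$$u_{j+1}-u_0=G(u_j)-G(u_0)-\mu+O(\delta).$$

Since $G$ is $\Lambda$-Lipschitz, induction and (8) give $|u_j-u_0|=O(\sqrt d/(nK^5))=O(K^{-2})$. The bound on $w$ is in (9). Finally, $m_*$ changes by a factor $1+o(1)$, while the next pool has at least $1+p$ times the old $m_*$ members. $\square$

Slow motion alone could allow ISP to stall or drift upward. The next lemma excludes this. Let $\hat\mu=\mu_{m_*}$ if $\widehat\Phi(m_*)<0$, and $\hat\mu=\mu_{m_*+1}$ otherwise.

**Lemma B.2 (Positive mean margin).** *There is a constant $C_2\ge1$ such that, at a regular adaptation, $\bar\mu=\min\{\hat\mu,C_2\delta\}$ has conditional mean at least $d^{-1/2}$.*

*Proof.* This is immediate if $\mu_{m_*}\ge d^{-1/2}$. Otherwise, typical probes of size $m_*$ change $u$ by $O(\delta)$. Since $\psi'$ is Lipschitz, (5) gives, when these probes are typical,

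$$\widehat\Phi(m_*)=\psi'(u)\big(-\mu_{m_*}+X+Y+o(d^{-1/2})\big).$$

Here $X$ and $Y$ are the probe averages of $2B\sigma\xi$ and $\sigma^2(Q-d+1)$.

Condition on the probes' index sets. Then $X$ and $Y$ are centered and independent, because they use orthogonal components of the Gaussian shifts. The variable $X$ is Gaussian. Its summands have nonnegative covariances, so $\operatorname{Var}X\ge4B^2\sigma^2/N=\Omega(1/d)$. Also, $\operatorname{Var}Y\le2\sigma^4d=O(1/d)$.

By Chebyshev's inequality, $Y\ge-O(d^{-1/2})$ with probability at least $1/2$. Hence $X+Y\ge2d^{-1/2}$ with probability bounded away from zero. It follows that $\widehat\Phi(m_*)\ge0$ with probability at least a constant $q>0$.

Take $C_2=(C_1+1)/q$. Since $\mu_{m_*+1}\gg\delta$, we obtain $\mathbb E\bar\mu\ge qC_2\delta-C_1\delta=\delta$. $\square$

### B.2 Proof of Theorem 4.1

**Reaching the useful level.** The first adaptation is regular. Stop the analysis when a probe or cohort is atypical, when $w>2$, or when an adaptation finds $u\notin(3/2,U+1]$. By Lemma B.1, all earlier adaptations are regular.

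Consider one block. The function $G$ is concave on $[1,\infty)$ by (2). Let $g\in\{0.995,\Lambda\}$ be its right derivative at the block's initial value $u_0$. Equation (5) gives

$$u_{j+1}-u_0\le g(u_j-u_0)-\bar\mu+\epsilon_j+C_3Z^2,$$

where $C_3$ is a constant and $\epsilon_j=2B_j\sigma_j\xi_j+\sigma_j^2(\xi_j^2+Q_j-d)$ is conditionally centered.

Replace $\epsilon_j$ by zero if its cohort is atypical or the analysis has already stopped. The resulting $\bar\epsilon_j$ is $O(\delta)$, and its conditional mean is $o(Z^2)$ by Cauchy–Schwarz. The increment of $u$ over a completed block is at most

$$W=\sum_{j<\Delta}g^{\Delta-1-j}\big(\bar\epsilon_j-\bar\mu+C_3Z^2\big).$$

Let $A=\sum_{j<\Delta}g^j\ge1$. Conditional on the past, Lemma B.2 gives $\mathbb EW\le-A/(2\sqrt d)$. Moreover, $|W|=O(A\delta)$. By (8), $K|W|\le1$ and $K^2A^2\delta^2=o(KA/\sqrt d)$. Therefore

$$\mathbb Ee^{KW}\le1+K\mathbb EW+K^2\mathbb EW^2\le e^{-K/(4\sqrt d)}.$$

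By Ville's inequality for nonnegative supermartingales, with probability at least $1-e^{-K}$, every block endpoint up to the stop satisfies

$$u_{i\Delta}\le U+1-\frac{i}{4\sqrt d}.$$

Assume this event, and that all probes and cohorts in the first $d$ rounds are typical. Within $O(\sqrt d)$ blocks, either $w>2$ or an adaptation finds $u\le3/2$. In the second case, $u=3/2-o(1)$ by Lemma B.1.

**Crossing.** For the next $\lceil5K\rceil$ rounds, or until $w>2$, Lemma B.1 keeps $u$ within $O(1/K)$ of $3/2$. Thus $\chi(u)=0$ and $m_t=\Theta(n)$. By (6),

$$w_{t+1}-w_t\ge\frac1K-\frac{\log d}{K\sqrt{m_t}}\ge\frac3{4K}.$$

Since $w\ge-1$ initially, it exceeds $2$ within these rounds.

**Entering the well.** From now on, the counts do not matter. The noise in (6) is $o(1)$. If $2<w_t\le1+R$, then $w_{t+1}-1\ge\frac32(w_t-1)$. If $w_t\ge1+R$, then $w_{t+1}=w_*+o(1)$. So $|w-w_*|\le1$ after $O(\log d)$ further rounds. Meanwhile,

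$$\sqrt{u_{t+1}}\le0.998\sqrt{u_t}+\sqrt{2n},$$

which keeps $u=O(n)$. Equation (4) gives the claimed error.

**Cost.** The first pool costs $d$ uploads. The $O(\sqrt d\log d)$ rounds before $w>2$ otherwise cost $O(n)$ each. The last $O(\log d)$ rounds cost at most $2d$ each. The total is $O(d\log d)$, and the failure probability is $e^{-K}+o(1/d)\le1/d$. $\square$

## C THE LOWER BOUND

The *length* of a set of rounds is the sum of their stepsizes. Put $\lambda_t=\min_JG'_{\gamma_t}$ and $C_0=9e^{12}$.

A *segment* is an interval of rounds, of length at most $200\log d$, whose stepsizes and counts are determined when it begins. It consists of a head, a core, and a tail. The head and tail each have length at least $1$, and

$$\prod_{t\in\text{core}}\lambda_t\ge C_0\sqrt d.$$

Both kinds of competitor can be divided into segments.

- For a schedule, condition on its values. Greedily form heads, cores, and tails of lengths at least $1$, $100\log d$, and $1$. By (7), each core product is at least $d^{0.8}$. An unfinished last segment also has length at most $200\log d$.
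- For a periodic controller, take $C_*=2+\log C_0/\log\Lambda$ and $\Delta_0=\lceil\Delta_*+C_*\rceil$. Divide each block into intervals of between $\Delta_0$ and $2\Delta_0$ rounds, each with a one-round head and tail.

Since $m_t\ge1$ and $\gamma_t\le2$, every segment satisfies

$$\sum_t\sigma_t^2\le400(n/d)\log d=o(1).\tag{10}$$

### C.1 Leaving the unstable band

**Lemma C.1 (Instability).** *Conditional on the history at the start of a core, the probability that $u$ stays in $J$ throughout it, including both endpoints, is at most $0.7$.*

*Proof.* Index the core by $0\le t<e$, and call the event $S$. We may assume $u_0\in J$. Let the first $k$ rounds be the shortest prefix of length at least $1000$. This prefix exists for large $d$ by (7). Put $H=\sum_{t<k}h_t$.

Suppose $H\le1/2$. By (5) and $\alpha\ge0.002$, we have $\mathbb Eu_k\le2e^{-4}+H<0.7$. Markov's inequality gives the claim.

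Now suppose $H>1/2$. Set $\beta_t=\sqrt{h_t/H}$ for $t<k$, and $\beta_t=0$ afterward. Run a second trajectory, marked by tildes, from the same state with variables $(\xi_t+\beta_t,\xi_t',Q_t)$. The shift has Euclidean norm $1$, so

$$|\mathbb P(S)-\mathbb P(\tilde S)|\le \operatorname{TV}\big(\mathcal N(0,1),\mathcal N(1,1)\big)<0.39.$$

It suffices to show $\mathbb P(S\cap\tilde S)=o(1)$, since then $2\mathbb P(S)\le1.39+o(1)$.

Let $D_t=\tilde u_t-u_t$. While both trajectories lie in $J$, we have $B_t,\tilde B_t\ge0.97$, and (5) gives

$$D_{t+1}=(\tilde B_t^2-B_t^2)(1+\omega_t\sigma_t\xi_t)+\sigma_t\beta_t(2\tilde B_t+2\sigma_t\xi_t+\sigma_t\beta_t),\tag{11}$$

where $\omega_t=2/(B_t+\tilde B_t)$. By (7),

$$\tilde B_t^2-B_t^2=\Lambda_tD_t+O(\gamma_tZ^2),\qquad\lambda_t\le\Lambda_t\le1+0.011\gamma_t.$$

Set $\omega_t=0$ if either trajectory is outside $J$. Then $E_t=\prod_{j<t}(1+\omega_j\sigma_j\xi_j)$ is a mean-one martingale. Its variance is $o(1)$ by (10). Apply Doob's inequality to $E_t$ and Markov's inequality to $\sum_t\sigma_t^2\xi_t^2$. With probability $1-o(1)$,

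$$\tfrac12\le E_t\le2,\qquad|\sigma_t\xi_t|\le0.1\qquad\text{throughout the core.}$$

Suppose this event and $S\cap\tilde S$ both occur. The last term of (11) is then at least $\sigma_t\beta_t$. The product $\Pi_t=\prod_{j<t}\Lambda_j$ is at least $1$, and it is at most $\exp(12)$ for $t\le k$. Divide (11) by $\Pi_{t+1}E_{t+1}$ and sum:

$$\frac{D_e}{\Pi_eE_e}\ge\frac{\exp(-12)}2\sqrt{\frac Hd}-O(Z^2\log d)\ge\frac{\exp(-12)}{4\sqrt d}.$$

Since $\Pi_e\ge C_0\sqrt d$ and $E_e\ge1/2$, we get $D_e\ge9/8$. This is impossible when both endpoints lie in $J$. $\square$

Call a segment *blocking* if $\sum_t\gamma_t\chi(u_t)\ge1$ over its rounds.

**Lemma C.2 (Blocking segments).** *Conditional on the preceding history, each segment is blocking with probability at least $1/4$.*

*Proof.* By (10) and Kolmogorov's inequality, with probability $1-o(1)$ every sum of consecutive terms $\sigma_t\xi_t$ in the segment has magnitude at most $0.001$. Assume this event. By (5), $r_t=\sqrt{u_t}$ satisfies

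$$r_{t+1}\ge(1-0.0102\gamma_t)r_t+\sigma_t\xi_t.$$

Suppose $r_t\ge r$, and the rounds $t,\dots,t'-1$ have length at most $3$. Summing from the last time at which the radius is at least $r$ gives

$$r_{t'}\ge0.9694r-0.001.$$

So, within length $3$, the value of $u$ cannot fall from at least $2$ to below $1.8$, or from at least $1.2$ to below $1$.

If $u_t>2$ at a time in the core, including its endpoints, the rounds starting at $t$ therefore supply length at least $1$ with $\chi=1$. If $u_t<1$, the preceding rounds do so, because each stepsize is at most $2$. The head and tail ensure that these rounds belong to the segment. By Lemma C.1, the segment is blocking with probability at least $0.3-o(1)$. $\square$

### C.2 Proof of Theorem 4.2

By (4), it suffices to bound the probability that $w$ reaches $3/4$ by round $T$. For $i<j$, let $\ell(i,j)$ be the length of rounds $i,\dots,j-1$. Let $\Xi(i,j)$ be the sum of their noise terms in (6).

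Each noise term is conditionally centered Gaussian with variance at most $2\gamma_t/K^2$. Thus $\exp(K\Xi(i,j)-\ell(i,j))$ is a supermartingale in $j$. Except with probability $(T+1)e^{-K/4}$,

$$\Xi(i,j)\le\tfrac14+\ell(i,j)/K\qquad\text{for all }i<j\le T.\tag{12}$$

Suppose (12) holds and $j\le T$ is the first time with $w_j\ge3/4$. Let $i<j$ be the last time with $w_i\le1/4$, and write $\ell=\ell(i,j)$.

The noiseless step from $w_i$ ends at or below $1/4+\gamma_i/K$, since $\gamma_i\le2$. At the intermediate times, $s'(w_t)\ge1/8$ and $v'(w_t)=-1/K$. Summing (6) and using (12) gives

$$\frac14+\frac18\sum_{i<t<j}\gamma_t\chi(u_t)\le\frac{2\ell}K.$$

Hence $\ell\ge K/8$, and at most $16\ell/K$ segments between $i$ and $j$ are blocking. These rounds contain $r\ge\ell/(400\log d)$ complete segments. Consequently $r\ge K/(3200\log d)$, and fewer than $r/8$ of them are blocking.

For a fixed first segment and fixed $r$, Lemma C.2 shows that the number of blocking segments stochastically dominates $\operatorname{Binomial}(r,1/4)$. By Hoeffding's inequality, it is below $r/8$ with probability at most $e^{-r/32}$. A union bound gives total probability at most

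$$(T+1)e^{-K/4}+T^2e^{-\Omega(K/\log d)}\le1/T,$$

because $K/\log d\gg d^{\eta/11}$. $\square$

## D PROOF OF PROPOSITION 4.3

Simulate the controller before training. When it queries $\phi$ at round $t$, answer with independent $\mathcal N(0,\nu^2)$ error added to the mean of $\phi(x^t)$ under the counts chosen so far, treated as fixed. The resulting counts form a random schedule.

Train with this schedule. Let $P'$ be the joint law of the controller's random seed, the simulated answers, and the iterates. Let $P$ be the corresponding law under real feedback.

The map $x\mapsto x-\gamma\nabla f(x)$ is $(1+\gamma\kappa)$-Lipschitz. For fixed counts, the Gaussian Poincaré inequality therefore gives

$$\operatorname{Var}\phi(x^t)\le V:=\frac{\gamma^2\sigma_c^2}{d}\,T(1+\gamma\kappa)^{2T}.$$

The transition kernels of $P'$ and $P$ differ only in the means of the $k$ Gaussian answers. Under $P'$, conditioning on the seed and past answers leaves $x^t$ with its fixed-count law. The chain rule gives $\operatorname{KL}(P'\|P)\le kV/(2\nu^2)$, and Pinsker's inequality completes the proof. $\square$
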